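\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{How Little It Takes to Make Regular Expressions\\ Hard to Learn with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attias, Reyzin, Srebro and Vardi proved that regular expressions are hard to learn with membership queries when the distribution is arbitrary, or when polynomially many intersections or complements are allowed. Using only their local pseudorandom generator assumption, we show that almost none of this extra power is needed. Under the uniform distribution, any unbounded number of intersections gives hardness, and so does one complement. Plain expressions are hard under the uniform distribution on a fixed linear subspace whose codimension is barely superlogarithmic. They are also hard to learn agnostically under the uniform distribution, for every vanishing excess error. We obtain two exact characterizations. Plain expressions of ambiguity $g(n)$ are learnable with queries if and only if $g$ is bounded. Expressions with three complements are learnable under a samplable distribution if and only if memorizing the sample works. Finally, we prove unconditionally that the method cannot reach a bounded number of intersections.
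\end{abstract}

\section{Introduction}

How many intersections must a regular expression (RE) contain before membership queries (MQ) no longer suffice to learn it under the uniform distribution? If it may contain none, how far from uniform must the distribution be? Attias, Reyzin, Srebro and Vardi~\cite{ARSV} proved hardness with polynomially many intersections or complements in the first case, and with an unrestricted distribution in the second. They left open the case of plain REs under the uniform distribution. We bring both of their theorems to the edge of that case. Table~\ref{tab} lists the results and what stands in the way of improving them.

\begin{table}[ht]
\centering\small
\caption{Hardness of learning REs with membership queries. The entries in bold are proved here under the local-PRG assumption of~\cite{ARSV}.}
\label{tab}
\medskip
\begin{tabular}{p{0.27\linewidth}p{0.16\linewidth}p{0.25\linewidth}p{0.22\linewidth}}
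\toprule
Setting and parameter & Hard in~\cite{ARSV} & Hard here & Beyond this point\\
\midrule
Uniform distribution: number of intersections & $n^{\Omega(1)}$ & \textbf{any $\omega(1)$} (Thm.~\ref{thm:ext}) & $O(1)$: the method fails (Prop.~\ref{prop:limit})\\[2pt]
Uniform distribution: number of complements & $n^{\Omega(1)}$ & \textbf{one} (Thm.~\ref{thm:ext}) & none: the open case\\[2pt]
Plain REs: distribution & unrestricted & \textbf{a fixed subspace of codimension $\omega(\log n)$} (Thm.~\ref{thm:plain}) & $O(\log n)$: reduces to the open case\\[2pt]
Plain REs: ambiguity & unrestricted & \textbf{any $\omega(1)$} (Cor.~\ref{cor:amb}) & $O(1)$: tractable\\[2pt]
Plain REs, uniform, agnostic: excess error & not studied & \textbf{any $o(1)$} (Thm.~\ref{thm:agn}) & DNFs are tractable at $1/\log n$~\cite{Ghe}\\[2pt]
Three complements: samplable distribution & not studied & \textbf{every non-concentrated one} (Thm.~\ref{thm:every}) & concentrated: memorization works\\
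\bottomrule
\end{tabular}
\end{table}

A better choice of hard formula in the reduction of~\cite{ARSV} would not give these bounds. That reduction spends one intersection on each AND gate of a Boolean formula. A formula in negation normal form with $g$ binary AND gates is a function of at most $2g+1$ clauses, so it has a deterministic finite automaton (DFA) with $O(4^gn)$ states. For $g=O(\log n)$, Angluin's algorithm~\cite{Ang87} learns it in polynomial time. To go below $\log n$ intersections, each operand must do much more than test a clause.

We therefore use a pseudorandom function of the form $C(b_1(z),\dots,b_r(z))$, where each $b_j$ is a small automaton that reads the same word $z$ once. To defeat a learner with a larger polynomial running time, we increase the constant $r$. Intersections let an RE run the $r$ automata on one word, and linear constraints on the input supply a plain RE with $r$ copies of that word. With neither, a plain RE still has correlation $2^{-O(r)}$ with the function, which is enough for agnostic hardness.

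\section{REs and Read-Once Programs}

Let $\Sigma=\{0,1\}$. Logarithms are in base two.

\paragraph{Expressions.}
A \emph{plain} RE is built from letters, the empty word and $\emptyset$ by union ($\vee$), concatenation and star. An extended RE may also use intersection ($\wedge$) or complement ($\neg$). As in~\cite{ARSV}, the size counts atoms and operators other than concatenation. Inside an expression, $\Sigma$ abbreviates $(0\vee1)$. We write $\Sigma^p$ and $\Sigma^{\le p}$ for the plain expressions of size $O(p+1)$ that match all words of length exactly $p$ and at most $p$. An empty union is $\emptyset$. We never use the counting operator. An expression \emph{represents} $f:\Sigma^n\to\{0,1\}$ if the words of length $n$ that it matches are exactly those in $f^{-1}(1)$.

\paragraph{Ambiguity.}
A \emph{match} of a word in a plain RE assigns to each position of the word the occurrence of a letter in the expression that consumes it. Equivalently, it is an accepting run of the position (Glushkov) automaton, which has at most $s+1$ states for an expression of size $s$. The \emph{ambiguity} of an expression is the largest number of matches of any word. An expression of ambiguity at most one is \emph{unambiguous}. A union of $g$ unambiguous expressions has ambiguity at most $g$.

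\paragraph{Programs.}
Let $m=2^\ell$, and identify $[m]$ with $\Sigma^\ell$. A word $z$ of length $N=K\ell$ is then a sequence of \emph{digits} $z_1,\dots,z_K\in[m]$. An \emph{$(m,K)$-program} $b$ consists of maps $\tau_1,\dots,\tau_K:[m]\times[m]\to[m]$ and a vector $x\in\{0,1\}^m$. On input $z$ it visits the states $i_0=1$ and $i_t=\tau_t(i_{t-1},z_t)$, and it outputs $b(z)=x_{i_K}$.

The next lemma is the usual halving construction; see~\cite{EKSW}. What matters for us is that the exponent of $m$ is only logarithmic in $K$.

\begin{lemma}[Program $\to$ RE Translation]\label{lem:prog}
Fix $K=2^\kappa$. For every $(m,K)$-program $b$ and every bit $e$, there is an unambiguous plain RE $B^e$ of size $O(m^{\kappa+2}\log m)$ whose language is $\{z\in\Sigma^N:b(z)=e\}$.
\end{lemma}
\begin{proof}
For each dyadic interval $I\subseteq[K]$ and states $i,i'$, we define an expression $A_I(i,i')$ for the digit sequences on $I$ that lead from $i$ to $i'$. If $I$ has halves $I_1,I_2$, set
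\[
A_{\{t\}}(i,i')=\bigvee_{u:\ \tau_t(i,u)=i'}u,
\qquad
A_I(i,i')=\bigvee_{i''\in[m]}A_{I_1}(i,i'')\,A_{I_2}(i'',i').
\]
Let $B^e$ be the union of $A_{[K]}(1,i)$ over all $i$ with $x_i=e$. The program is deterministic, so all the unions are disjoint. Each factor of a concatenation matches words of a single length. Hence $B^e$ is unambiguous. The size is at most $m(\ell+1)$ for one digit. It grows by a factor of at most $3m$ at each of the $\kappa$ levels, and again in the final union.
\end{proof}

\section{Learning Models}

\paragraph{PAC learning with membership queries~\cite{Val,Ang88}.}
The learner receives examples $(w,f(w))$ with $w\sim\cD_n$, and may ask for $f(w)$ at any $w\in\Sigma^n$. It outputs an arbitrary hypothesis $h$, whose error is $\Pr_{w\sim\cD_n}[h(w)\ne f(w)]$. Time bounds apply both to the learner and to evaluating $h$. A class is \emph{tractably learnable} if every target in it can be learned to any given error, with probability $1-\delta$, in time polynomial in $n$, $1/\delta$ and the inverse of the error. A \emph{weak} learner only has to reach error $\frac12-\gamma$ for some $\gamma=1/\poly(n)$.

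It is convenient to work with expected error. Running a tractable weak learner with $\delta=\gamma/2$ gives, for some integer $c$, an algorithm with
\begin{equation}\label{eq:weak}
\text{time at most } n^c\quad\text{and}\quad\text{expected error at most }\tfrac12-n^{-c}
\end{equation}
for all large $n$. When we run a learner on a function outside its class, we stop it and its hypothesis at the time bound and predict $0$ by default.

\paragraph{Agnostic learning.}
Here $f$ is an arbitrary Boolean function, and $\OPT$ is the least error of a member of the class with respect to $f$. The \emph{excess error} of $h$ is its error minus $\OPT$.

\section{A Pseudorandom Function with Few Passes}

\subsection{Local generators with small advantage}

\paragraph{Local pseudorandom generators~\cite{Gol}.}
Fix $P:\{0,1\}^k\to\{0,1\}$. Let $G$ be a list of $M$ independent hyperedges, each a uniform ordered $k$-tuple of distinct elements of $[m]$. For a seed $x\in\{0,1\}^m$, let $f_{P,G}(x)=(P(x|_E))_{E\in G}$. The \emph{advantage} of an algorithm against $\mathcal F_{P,m,M}$ is the absolute difference between its acceptance probabilities on $(G,f_{P,G}(x))$ and on $(G,y)$, where $x$ and $y\in\{0,1\}^M$ are uniform.

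Our only assumption is the following one, from~\cite{DV} and~\cite[Assumption~4.3]{ARSV}.

\begin{assumption}[Local PRG]\label{ass}
For each constant $s>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ such that every probabilistic polynomial-time algorithm has advantage at most $1/3$ against $\mathcal F_{P,m,m^s}$ for all large $m$.
\end{assumption}

The hypergraph will be written into the target expression, so it has to be small. It will also be reused many times, so an advantage of $1/3$ is too weak. We first trade stretch for advantage.

\begin{lemma}[Small Advantage at Quadratic Stretch]\label{lem:amp}
Under Assumption~\ref{ass}, for every integer $a\ge1$ there is a predicate $P$ such that every probabilistic polynomial-time algorithm has advantage at most $m^{-a}$ against $\mathcal F_{P,m,m^2}$ for all large $m$.
\end{lemma}

The proof is in Appendix~\ref{app}. The idea is to cut one long instance into many short ones and to estimate a distinguisher's acceptance probability on them. The difficulty is that the short instances share their seed, while the distinguisher might work only for seeds of an atypical Hamming weight. We reach such weights by restricting a seed of length $2m$ to random halves of its coordinates.

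\subsection{The construction}

Index the $m^2$ hyperedges of $G$ as $E_{u,i}$ with $u,i\in[m]$. For each digit $u$, define $G_u:\{0,1\}^m\to\{0,1\}^m$ by $G_u(x)_i=P(x|_{E_{u,i}})$. Let
\[
F_{G,x}(z_1,\dots,z_K)=\bigl(G_{z_1}\circ G_{z_2}\circ\dots\circ G_{z_K}(x)\bigr)_1 .
\]
This is the tree construction of Goldreich, Goldwasser and Micali~\cite{GGM}, with arity $m$ and constant depth.

\begin{lemma}[Few-Pass Pseudorandom Function]\label{lem:prf}
Under Assumption~\ref{ass}, for every $K$ there are a predicate $P$, a constant $r$ and a function $C:\{0,1\}^r\to\{0,1\}$ with the following properties.
\begin{enumerate}
\item For all $G,x$, there are $(m,K)$-programs $b_1,\dots,b_r$ such that $F_{G,x}(z)=C(b_1(z),\dots,b_r(z))$ for all $z$.
\item For random $G,x$, every probabilistic polynomial-time algorithm distinguishes the truth table of $F_{G,x}$ from $m^K$ uniform bits with advantage at most $m^{-K}$, for all large $m$.
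\end{enumerate}
\end{lemma}
\begin{proof}
Take $P$ from Lemma~\ref{lem:amp} with $a=2K$. Let $k$ be its arity and let $r=k^K$.

For the first property, put $x^{(K)}=x$ and $x^{(t-1)}=G_{z_t}(x^{(t)})$. Bit $i$ of $x^{(t-1)}$ is $P$ applied to the bits of $x^{(t)}$ at positions $E_{z_t,i}(1),\dots,E_{z_t,i}(k)$. Expanding $x^{(0)}_1$ in this way gives a complete $k$-ary tree of $P$-gates of depth $K$. Let $C$ be the function of the leaves that this tree computes. The leaf $j=(j_1,\dots,j_K)\in[k]^K$ holds $x_{i_K}$, where $i_0=1$ and $i_t=E_{z_t,i_{t-1}}(j_t)$. This is the output of the program with $\tau_t(i,u)=E_{u,i}(j_t)$.

For the second property, consider the complete $m$-ary tree of depth $K$. Label its root by $x$, and label child $u$ of a node with label $x'$ by $G_u(x')$. The truth table consists of the first bits of the leaf labels. List the $V\le m^K$ internal nodes in breadth-first order. In hybrid $v$, the root and all children of the first $v$ internal nodes get independent uniform labels, and every other label is computed from its parent. Hybrid $0$ gives $F_{G,x}$, and hybrid $V$ gives a uniform table.

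Given a challenge $(G,y)$, choose $v\in[V]$ uniformly. Give uniform labels to the children of the first $v-1$ nodes, give the $m$ blocks of $y$ to the children of node $v$, and compute the children of later nodes using $G$. In hybrid $v-1$, the label of node $v$ is uniform and affects the table only through its children. So we obtain the table of hybrid $v-1$ if $y$ is pseudorandom, and that of hybrid $v$ if $y$ is uniform. This takes time $\poly(m)$. By telescoping, the advantage against the table is at most $Vm^{-2K}\le m^{-K}$.
\end{proof}

\paragraph{Parameters.}
Given $\epsilon\in(0,1]$ and an integer $c\ge1$, choose $\kappa\ge1$ so large that
\begin{equation}\label{eq:par}
K=2^\kappa\quad\text{and}\quad d=\lceil(\kappa+3)/\epsilon\rceil\quad\text{satisfy}\quad K\ge2cd+2 .
\end{equation}
Take $P,r,C$ from Lemma~\ref{lem:prf}. All of these depend only on $\epsilon$ and $c$. Let $m$ range over large powers of two, and put $n=m^d$. Write $B_j^0,B_j^1$ for the expressions that Lemma~\ref{lem:prog} gives for $b_j$. Any expression of size $O(m^{\kappa+2}\log m)$ has size at most $m^{\kappa+3}\le n^\epsilon$ for large $m$.

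\paragraph{Embeddings.}
An \emph{embedding} consists of a distribution $\cD_n$ that can be sampled in polynomial time, a polynomial-time map $z:\Sigma^n\to[m]^K$, and a function $f_T:\Sigma^n\to\{0,1\}$ for each table $T:[m]^K\to\{0,1\}$. We require that $f_T(w)$ can be computed in polynomial time with at most one lookup in $T$. We also require that for $w\sim\cD_n$, the value $z(w)$ is uniform and $f_T(w)=T(z(w))$.

\begin{lemma}[Embedded Tables Are Hard]\label{lem:embed}
Fix the parameters~\eqref{eq:par}, an embedding, and an MQ learner with time bound $n^c$. Under Assumption~\ref{ass}, for every large $m$ there is a table $T=F_{G,x}$ for which the learner's expected error on $f_T$ under $\cD_n$ exceeds $\frac12-n^{-c}$.
\end{lemma}
\begin{proof}
Given a table $T$, run the learner on $f_T$, draw a fresh $w\sim\cD_n$, and accept if $h(w)=T(z(w))$. The learner's examples and queries touch at most $n^c$ entries of $T$. If $T$ is uniform, we therefore accept with probability at most $\frac12+n^cm^{-K}$. By Lemma~\ref{lem:prf}, for a random $T=F_{G,x}$ we accept with probability at most $\frac12+(n^c+1)m^{-K}$. This is less than $\frac12+n^{-c}$, since $m^K\ge m^2n^{2c}$.
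\end{proof}

\subsection{Comparison to earlier work}

That pseudorandom functions are hard to learn with queries goes back to Valiant~\cite{Val}. Kharitonov~\cite{Kha} proved hardness for Boolean formulas under the uniform distribution, and also under all nontrivial distributions. With the translation in~\cite{ARSV}, his results apply to expressions with polynomially many intersections or complements. Angluin and Kharitonov~\cite{AK} proved distribution-free MQ hardness for nondeterministic automata (NFAs) and for unions of polynomially many DFAs. In Section~\ref{sec:plain} we reuse their idea of making the target constant on inputs that fail a consistency check. Supplying an automaton with copies of the input is an idea of Pitt and Warmuth~\cite{PW}.

The reductions from local generators in~\cite{DV} and~\cite[Theorem~4.4]{ARSV} read a hyperedge off each example. They do not apply when the learner chooses its examples. Local generators have been composed with themselves, and used to build pseudorandom functions, in earlier work~\cite{IKOS,App,AR}. The strong pseudorandom functions of Applebaum and Raykov~\cite{AR} rest on an assumption about all expanding hypergraphs. Trading the length of a random local function for distinguishing advantage, and the use of its permutation symmetry, are in the spirit of Applebaum~\cite{App}. The point of Lemma~\ref{lem:prf} is that a constant number of narrow read-once programs is enough, and that this follows from Assumption~\ref{ass} as stated.

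\section{Hardness of MQ Learning}

\subsection{Extended REs under the uniform distribution}

The expressions below guess the outputs of the $r$ programs. They record the guess in the length of a suffix, which all operands of an intersection can see.

\begin{lemma}[Few-Pass Function $\to$ Extended RE Translation]\label{lem:ext}
Fix the parameters~\eqref{eq:par}, and let $z(w)$ be the last $N$ bits of $w$. For large $m$ and all $G,x$, the function $w\mapsto F_{G,x}(z(w))$ on $\Sigma^n$ is represented by an expression of each of the forms
\[
\Sigma^\star(R_1\wedge\dots\wedge R_r)\qquad\text{and}\qquad\Sigma^\star(\neg Q),
\]
of size at most $n^\epsilon$, where $R_1,\dots,R_r,Q$ are plain.
\end{lemma}
\begin{proof}
List $C^{-1}(1)$ as $\sigma^1,\dots,\sigma^M$, where $M\le2^r$. For large $m$ we have $n\ge N+M$. Define
\[
R_j=\bigvee_{p=1}^M\Sigma^pB_j^{\sigma^p_j},
\qquad
Q=\Sigma^{\le N}\ \vee\ \Sigma^{N+M+1}\Sigma^\star\ \vee\ \bigvee_{p=1}^M\bigvee_{j=1}^r\Sigma^pB_j^{1-\sigma^p_j}.
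\]
A suffix of $w$ matches every $R_j$ exactly when it has length $N+p$ for some $p\in[M]$ and $b_j(z(w))=\sigma^p_j$ for all $j$. The same condition describes the suffixes that do not match $Q$. Such a suffix exists if and only if $F_{G,x}(z(w))=1$. Since $r$ and $M$ are constants, both expressions have size $O(m^{\kappa+2}\log m)$.
\end{proof}

\begin{theorem}[Few Intersections or One Complement]\label{thm:ext}
Let $\epsilon>0$, and let $g(n)\to\infty$ arbitrarily slowly. Under Assumption~\ref{ass}, neither of the following classes has a tractable weak MQ learner under the uniform distribution on $\Sigma^n$:
\begin{enumerate}
\item REs of size at most $n^\epsilon$ with at most $g(n)$ intersections and no complement;
\item REs of size at most $n^\epsilon$ with one complement and no intersection.
\end{enumerate}
\end{theorem}
\begin{proof}
Here and below we may assume $\epsilon\le1$. Suppose that a learner satisfies~\eqref{eq:weak}, and fix the parameters~\eqref{eq:par} for its exponent $c$. The uniform distribution, the last $N$ bits $z(w)$, and $f_T(w)=T(z(w))$ form an embedding. For large $m$ we have $g(n)\ge r-1$. So by Lemma~\ref{lem:ext}, every $f_T$ with $T=F_{G,x}$ lies in both classes. This contradicts Lemma~\ref{lem:embed}.
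\end{proof}

\subsection{Plain REs under a fixed distribution of almost full entropy}\label{sec:plain}

Let $\phi(n)\le\log n$ be any integer-valued function that tends to infinity and is computable in time $\poly(n)$. Put $\lambda=\phi(n)\lceil\log n\rceil$. For large $n$, let $V_n^\phi$ be the set of words in $\Sigma^n$ that end with $\phi(n)$ identical blocks of length $\lambda$. It is a linear subspace of $\mathbb F_2^n$ of codimension at most $\phi(n)^2\lceil\log n\rceil$. It depends on neither the learner nor the target.

\begin{theorem}[Plain REs on a Large Subspace]\label{thm:plain}
Let $\epsilon>0$ and $g(n)\to\infty$. Under Assumption~\ref{ass}, plain REs of size at most $n^\epsilon$ have no tractable weak MQ learner under the uniform distribution on $V_n^\phi$. This holds even for unions of at most $g(n)$ unambiguous expressions, and with queries allowed on all of $\Sigma^n$.
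\end{theorem}
\begin{proof}
Suppose that a learner satisfies~\eqref{eq:weak}, and fix the parameters~\eqref{eq:par}. For large $m$ we have $\phi(n)\ge r$ and $\lambda\ge N$. Split the last $r\lambda$ bits of $w\in\Sigma^n$ into $r$ blocks, and let $z^{(j)}$ be the first $N$ bits of block $j$. Define
\[
f_T(w)=\begin{cases}T(z^{(1)})&\text{if }z^{(1)}=\dots=z^{(r)},\\ 1&\text{otherwise.}\end{cases}
\]
With $z(w)=z^{(1)}$ and the uniform distribution on $V_n^\phi$, this is an embedding.

Let $T=F_{G,x}$. Our first expression runs program $j$ on copy $j$:
\[
R_{\rm eval}=\Sigma^\star\bigvee_{\sigma\in C^{-1}(1)}\bigl(B_1^{\sigma_1}\Sigma^{\lambda-N}\bigr)\cdots\bigl(B_r^{\sigma_r}\Sigma^{\lambda-N}\bigr).
\]
For $1\le j<r$ and $t\in[K]$, the next one matches $w$ exactly when $z^{(j)}$ and $z^{(j+1)}$ differ in digit $t$:
\[
R_{j,t}=\Sigma^\star\bigvee_{u\ne v\in[m]}u\,\Sigma^{\lambda-\ell}\,v\,\Sigma^{(r-j)\lambda-t\ell}.
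\]
If the copies are not all equal, some $R_{j,t}$ matches $w$. If they are equal, none does, and $R_{\rm eval}$ matches $w$ if and only if $T(z^{(1)})=1$. Hence the union of these $(r-1)K+1$ expressions represents $f_T$.

Each of them is $\Sigma^\star$ followed by a disjoint union of unambiguous expressions for words of one common length, so each is unambiguous. Their total size is $O(m^{\kappa+2}\log m+m^2\log^2m)\le n^\epsilon$. Their number is a constant, so it is eventually at most $g(n)$. This contradicts Lemma~\ref{lem:embed}.
\end{proof}

The theorem implies the local-PRG case of~\cite[Theorem~5.1]{ARSV}, without the additional assumption made there that non-uniform one-way functions exist.

Lowering the codimension to $O(\log n)$ would settle the open uniform case. Indeed, the uniform distribution on a subspace of codimension $a\log n$ has density at most $n^a$ relative to the uniform distribution on $\Sigma^n$. A learner for the latter handles it by asking for an error $n^a$ times smaller, and by using queries to produce its own uniform examples.

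The bound on ambiguity is optimal.

\begin{corollary}[Ambiguity Threshold]\label{cor:amb}
Let $\epsilon>0$, and let $g$ be a nondecreasing positive integer function. Under Assumption~\ref{ass}, plain REs of size at most $n^\epsilon$ and ambiguity at most $g(n)$ are tractably MQ learnable in the distribution-free model if and only if $g$ is bounded.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:plain} covers unbounded $g$. The other direction is a standard use of multiplicity automata. Over a fixed finite field, they are exactly learnable from membership and equivalence queries in time polynomial in their dimension and the counterexample length~\cite{BBBKV}. Equivalence queries can be replaced by random examples~\cite{Ang88}.

Let the ambiguity be at most a constant $g$, and work over a prime field with more than $g$ elements. For an expression of size $s$, the number $\nu(w)$ of matches of $w$ is computed by a multiplicity automaton of dimension $s+1$. The indicator of the language is $1-\prod_{i=1}^g(1-\nu(w)/i)$. Dimensions add under sums and multiply under pointwise products. So the indicator, set to zero outside $\Sigma^n$, has dimension $O(n(s+2)^g)$.
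\end{proof}

On $\Sigma^n$, each of $R_{\rm eval}$ and $R_{j,t}$ also agrees with a DFA with $O(nm^2)\le n^2$ states. Thus unions of any unbounded number of polynomial-size DFAs are hard to learn with queries. This sharpens the result of~\cite{AK} as far as possible, because a union of boundedly many is itself a polynomial-size DFA.

\subsection{Plain REs under the uniform distribution, agnostically}

\begin{theorem}[Agnostic Hardness]\label{thm:agn}
Under Assumption~\ref{ass}, for all $\epsilon,c>0$ there is a constant $\alpha>0$ with the following property. No MQ algorithm running in time $n^c$ agnostically learns plain REs of size at most $n^\epsilon$, under the uniform distribution, with expected excess error at most $\alpha$ for all large $n$. In particular, no polynomial-time algorithm has expected excess error $o(1)$.
\end{theorem}
\begin{proof}
We may assume that $c$ is an integer. Fix the parameters~\eqref{eq:par}, and let $\alpha=2^{-r-3}$. Use the embedding from Theorem~\ref{thm:ext}. We claim that $\OPT\le\frac12-2\alpha$ for every target $f_T$ with $T=F_{G,x}$.

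Let $p=\Pr_z[T(z)=0]$. If $p=0$, the expression $\Sigma^\star$ has no error. If $p\ge\frac12+2\alpha$, the expression $\emptyset$ proves the claim. Otherwise, choose $\sigma\in C^{-1}(0)$ such that $(b_1(z),\dots,b_r(z))=\sigma$ with probability at least $2^{-r}p$. The plain expression
\[
\Sigma^\star\bigl(B_1^{1-\sigma_1}\vee\dots\vee B_r^{1-\sigma_r}\bigr)
\]
has size at most $n^\epsilon$ and rejects exactly on this event. It accepts every positive input, so its error is at most
\[
p(1-2^{-r})\le\bigl(\tfrac12+2\alpha\bigr)(1-8\alpha)\le\tfrac12-2\alpha .
\]
This proves the claim. An algorithm with expected excess error $\alpha$ would therefore have expected error at most $\frac12-\alpha$ on all these targets. This contradicts Lemma~\ref{lem:embed}.
\end{proof}

Gheorghiu~\cite[Theorem~1.1]{Ghe} recently showed that polynomial-size DNFs are agnostically learnable in this model in polynomial time, with excess error $1/\log n$. Theorem~\ref{thm:agn} thus separates plain REs from DNFs, the class from which~\cite{ARSV} derive their MQ hardness for plain REs.

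\subsection{Three complements under every distribution}

Call a sequence $(\cD_n)$ \emph{concentrated} if for every $a$ there is a $c$ such that, for all large $n$, some set of at most $n^c$ words has probability at least $1-n^{-a}$. To handle all other distributions, we hash one half of the input down to $N$ bits. The other half provides room to address the gates of a circuit by suffix lengths.

\begin{lemma}[Hashed Function $\to$ RE with Three Complements]\label{lem:three}
Fix $K=q^2$ and take $P,r,C$ from Lemma~\ref{lem:prf}. Let $m$ be large, $n\ge m^{3q+4}$ and $n'=\lceil n/2\rceil$. Let $y(w)$ be either the first $n'$ or the last $n'$ bits of $w\in\Sigma^n$. For all $G,x$ and all $H\in\mathbb F_2^{N\times n'}$, the function $w\mapsto F_{G,x}(Hy(w))$ is represented by an RE of size at most $n^3$ with three complements and no intersection.
\end{lemma}
\begin{proof}
Reversing an expression preserves its size and operators, so we may assume that $y=y(w)$ is the suffix. Split $z=Hy$ into $q$ \emph{segments} of $q$ digits each.

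\emph{A circuit with four layers.} We define Boolean functions of $y$, called nodes. Each node above layer $0$ is the OR of the negations of its inputs, which lie in the layer below.
\begin{itemize}
\item Layer $0$ has a node $(t,v)$ for each $t\in[q]$ and $v\in[m]^q$. It is true if segment $t$ differs from $v$.
\item Layer $1$ has a node $(j,i_1,\dots,i_q)$ for each $j\in[r]$ and each sequence of states. Put $i_0=1$. Its inputs are the nodes $(t,v)$ such that $v$, read as segment $t$, does not lead $b_j$ from $i_{t-1}$ to $i_t$. It is false exactly when $i_1,\dots,i_q$ are the states of $b_j$ at the ends of the segments of $z$.
\item Layer $2$ has a node for each $\sigma\in C^{-1}(1)$. Its inputs are the nodes $(j,i_1,\dots,i_q)$ with $x_{i_q}\ne\sigma_j$. It is false exactly when $(b_1(z),\dots,b_r(z))=\sigma$.
\item Layer $3$ has one node, whose inputs are all of layer $2$. Its value is $F_{G,x}(z)$.
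\end{itemize}
Each layer has at most $W=m^{q+1}$ nodes, and $W^3\le n-n'$. Number the nodes of each layer starting from $1$, and give node $u$ of layer $i$ the \emph{address} $uW^i$.

\emph{The expression.} The words of length $n'$ with a prescribed parity on a prescribed set of positions have a plain RE of size $O(n^2)$: split the word in half, take a union over the parity of the left half, and recurse. Node $u$ of layer $0$ is a union of $q\ell$ such conditions. So the words of length $n'$ that satisfy it are the language of a plain RE $R_u$ of size $O(n^2\log n)$. Let $O_i$ be a plain RE of size $O(n^2)$ for all words whose length is not $n'$ plus the address of a node in layer $i$. Define
\[
X_0=\bigvee_u\Sigma^uR_u,
\qquad
X_i=\Bigl(\bigvee_{(u,v)}\Sigma^{uW^i-vW^{i-1}}\Bigr)\,\neg\bigl(X_{i-1}\vee O_{i-1}\bigr)\quad(i=1,2,3),
\]
where $(u,v)$ ranges over the pairs for which $v$ is an input of node $u$ of layer $i$.

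We claim that a word of length $n'+uW^i$ ending in $y$ matches $X_i$ if and only if node $u$ of layer $i$ is true. This is clear for $i=0$. For $i>0$, a suffix matches the complemented factor exactly when it has length $n'+vW^{i-1}$ for a false node $v$ of layer $i-1$, by induction. The remaining prefix has length $(uW-v)W^{i-1}$. Since $v\in[W]$, this length determines the pair $(u,v)$. So the prefix matches the first factor exactly when $v$ is an input of $u$. This proves the claim.

The required expression is $\Sigma^{n-n'-W^3}X_3$. It has three complements, and its size is $O(Wn^2\log n+W^5)\le n^3$.
\end{proof}

\begin{theorem}[Only Memorization Works]\label{thm:every}
Let $(\cD_n)$ be samplable in polynomial time. Let $\cC_n$ consist of the functions represented by REs of size at most $n^3$ with at most three complements and no intersection. Under Assumption~\ref{ass}, the following are equivalent.
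\begin{enumerate}
\item $(\cD_n)$ is concentrated.
\item For every $a$, some polynomial-time algorithm learns $\cC_n$ under $\cD_n$ from random examples, with expected error at most $n^{-a}$ for all large $n$.
\item The same holds with membership queries allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that a set $S$ has probability at least $1-n^{-a-1}$. After $M$ examples, the expected probability of the unseen part of $S$ is at most $|S|/M$. So memorizing $n^{a+1}|S|$ examples gives expected error at most $n^{-a}$. Hence (1) implies (2), and clearly (2) implies (3).

Now suppose that (3) holds and that concentration fails for an integer $a$. Take a learner with expected error at most $n^{-a}/20$ and time bound $n^c$. For infinitely many $n$, every set of at most $n^{2c}$ words has probability less than $1-n^{-a}$. A word is determined by its first and last $n'$ bits. So for each such $n$, one of the two choices of $y(w)$ satisfies
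\begin{equation}\label{eq:spread}
\Pr_{w\sim\cD_n}[y(w)\notin Y]\ge n^{-a}/2\qquad\text{for every set }Y\text{ with }|Y|\le n^c .
\end{equation}
Choose $q$ so large that $K=q^2$ and $d=3q+4$ satisfy $K\ge(2c+a)d+1$. Every large $n$ lies in $[m^d,(2m)^d)$ for some power of two $m$.

For $n$ in this range, a choice of $y$ and a table $T$, let $e_{n,y}(T)$ be the learner's expected error on $w\mapsto T(Hy(w))$, averaged over a uniform matrix $H$. By Lemma~\ref{lem:three}, $e_{n,y}(T)\le n^{-a}/20$ whenever $T=F_{G,x}$.

Next let $T$ be uniform, and let $n,y$ satisfy~\eqref{eq:spread}. We use the standard hashing argument for enlarging the domain of a pseudorandom function~\cite{Lev}. Consider the experiment in which labels are a uniformly random function of $y(w)$. By~\eqref{eq:spread}, the learner then errs on a fresh example with probability at least $n^{-a}/4$. This experiment involves at most $n^c+1$ values of $y$, which are independent of $H$. It can be coupled to agree with the actual experiment unless two distinct values collide under $H$. A collision has probability at most $(n^c+1)^2m^{-K}=o(n^{-a})$. Therefore $\mathbb E_T\,e_{n,y}(T)\ge n^{-a}/5$, and so
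\[
\Pr_T\bigl[e_{n,y}(T)\ge n^{-a}/10\bigr]\ge n^{-a}/10 .
\]

Given $T$, a distinguisher estimates $e_{n,y}(T)$ to within $n^{-a}/50$ for every $n\in[m^d,(2m)^d)$ and both choices of $y$. By repeated simulation, this takes time $\poly(m)$ with total failure probability at most $2^{-m}$. It accepts if some estimate exceeds $0.075\,n^{-a}$. It accepts a table $F_{G,x}$ with probability at most $2^{-m}$. For infinitely many $m$, it accepts a uniform table with probability at least $(2m)^{-ad}/10-2^{-m}$. Its advantage then exceeds $m^{-K}$, which contradicts Lemma~\ref{lem:prf}.
\end{proof}

\section{Why the Number of Intersections Must Grow}

Theorems~\ref{thm:ext} and~\ref{thm:plain} rest on targets that cannot be told apart from a random table on some set of inputs. We now show, with no assumption, that a bounded number of intersections cannot achieve this on a set of noticeable density. The test is a standard computation of margin complexity~\cite{SS,LMSS}.

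\begin{proposition}[Detecting a Random Table]\label{prop:limit}
Given $n,s,g$ and $\rho\in(0,1]$, put $S=s^{g+1}+1$ and $\mu=\lceil(c_0S/\rho)^2\rceil$, where $c_0$ is a sufficiently large absolute constant. There is an MQ test that runs in time $\poly(n,\mu)$ and behaves as follows.
\begin{enumerate}
\item It accepts every function represented by an RE of size $s$ with at most $g$ intersections and no complement.
\item Let $Z\subseteq\Sigma^n$ have density at least $\rho$, and let $J\subseteq[n]$ satisfy $2^{\lfloor|J|/2\rfloor}\ge100\mu^2$. Suppose that $f(w)=T(w|_J)$ on $Z$ for a uniformly random table $T$, and that $f$ is arbitrary elsewhere. Then the test rejects with probability at least $0.9$. It does not need to know $Z$ or $J$.
\end{enumerate}
\end{proposition}
\begin{proof}
For each cut of $[n]$ into a prefix and a suffix, the test samples $\mu$ uniform prefixes and $\mu$ uniform suffixes. It queries all their concatenations and records the values $2f-1$ in a matrix $Y$. Using semidefinite programming, it computes to within $1$ the least trace norm $\|X\|_*$ of a real matrix with $X_{uv}Y_{uv}\ge1$ for all $u,v$. It rejects if some computed value exceeds $4S\mu$.

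For the first claim, build an NFA by induction on the expression, keeping the initial state free of incoming transitions. The numbers of non-initial states add under union and concatenation, multiply under intersection, and are unchanged by star. So there are at most $S$ states. Let $\nu_{uv}$ count the states that are reachable by prefix $u$ and from which suffix $v$ is accepted. The matrix $\nu$ is a sum of at most $S$ zero-one matrices of rank one. Hence $X_{uv}=2\nu_{uv}-1$ is feasible and has $\|X\|_*\le(2S+1)\mu\le3S\mu$.

For the second claim, take a cut that splits $J$ as evenly as possible. With probability at least $0.99$, the sampled prefixes are distinct on $J$ and so are the sampled suffixes. By Chebyshev's inequality, at least $\rho\mu^2/2$ concatenations lie in $Z$, except with probability $8/(\rho\mu)\le0.01$. Let $Y'$ agree with $Y$ on these entries and be zero elsewhere. Its nonzero entries are independent uniform signs. So with probability at least $0.99$, its operator norm is at most $c_1\sqrt\mu$ for an absolute constant $c_1$~\cite[Theorem~4.4.5]{Ver}. Every feasible $X$ then satisfies
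\[
\rho\mu^2/2\le\langle Y',X\rangle\le c_1\sqrt\mu\,\|X\|_* .
\]
For $c_0\ge12c_1$ this gives $\|X\|_*\ge6S\mu$, and the test rejects.
\end{proof}

If $g$ is bounded and $s,1/\rho$ are at most a fixed polynomial in $n$, then only tables with $O(\mu^4)$ entries escape the test. That is a fixed polynomial number, so such tables cannot defeat learners of every polynomial running time.

\section{Discussion and Open Questions}

Plain REs under the uniform distribution with membership queries remain the open case. We do not settle it, and Proposition~\ref{prop:limit} restricts a method of proof without giving a learning algorithm. Our results show how fragile a polynomial-time learner for that case would be. Under Assumption~\ref{ass}, it could not be extended to one complement, to any growing number of intersections, to subspaces of superlogarithmic codimension, or to agnostic learning with vanishing excess error.

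Two quantitative questions remain. First, ambiguity $g$ can be handled in time $n^{O(g)}$, while our lower bound only shows that the exponent tends to infinity with $g$. Assumption~\ref{ass} does not bound the locality in terms of the stretch, and our construction is exponential in $K$. Does a natural quantitative assumption give $n^{\Omega(g)}$? Second, can the three complements in Theorem~\ref{thm:every} be reduced to one?

\begin{thebibliography}{99}\small
\bibitem{Ang87} D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 1987.
\bibitem{Ang88} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 1988.
\bibitem{AK} D.~Angluin and M.~Kharitonov. When won't membership queries help? \emph{Journal of Computer and System Sciences}, 1995.
\bibitem{App} B.~Applebaum. Pseudorandom generators with long stretch and low locality from random local one-way functions. \emph{SIAM Journal on Computing}, 2013.
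\bibitem{AR} B.~Applebaum and P.~Raykov. Fast pseudorandom functions based on expander graphs. \emph{TCC}, 2016.
\bibitem{ARSV} I.~Attias, L.~Reyzin, N.~Srebro and G.~Vardi. On the hardness of learning regular expressions. arXiv:2510.04834, 2025.
\bibitem{BBBKV} A.~Beimel, F.~Bergadano, N.~Bshouty, E.~Kushilevitz and S.~Varricchio. Learning functions represented as multiplicity automata. \emph{Journal of the ACM}, 2000.
\bibitem{DV} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.
\bibitem{EKSW} K.~Ellul, B.~Krawetz, J.~Shallit and M.~Wang. Regular expressions: new results and open problems. \emph{Journal of Automata, Languages and Combinatorics}, 2005.
\bibitem{Ghe} A.~Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.
\bibitem{Gol} O.~Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
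\bibitem{GGM} O.~Goldreich, S.~Goldwasser and S.~Micali. How to construct random functions. \emph{Journal of the ACM}, 1986.
\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky and A.~Sahai. Cryptography with constant computational overhead. \emph{STOC}, 2008.
\bibitem{Kha} M.~Kharitonov. Cryptographic hardness of distribution-specific learning. \emph{STOC}, 1993.
\bibitem{Lev} L.~Levin. One way functions and pseudorandom generators. \emph{Combinatorica}, 1987.
\bibitem{LMSS} N.~Linial, S.~Mendelson, G.~Schechtman and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 2007.
\bibitem{PW} L.~Pitt and M.~Warmuth. Prediction-preserving reducibility. \emph{Journal of Computer and System Sciences}, 1990.
\bibitem{SS} N.~Srebro and A.~Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem{Val} L.~Valiant. A theory of the learnable. \emph{Communications of the ACM}, 1984.
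\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Small Advantage at Quadratic Stretch}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Take $k$ and $P$ from Assumption~\ref{ass} with $s=10a+23$. Suppose that a polynomial-time algorithm $A$ has advantage greater than $m^{-a}$ against $\mathcal F_{P,m,m^2}$ for infinitely many $m$. Fix a large such $m$, and put $\eta=m^{-a-2}$. We construct a distinguisher against $\mathcal F_{P,2m,(2m)^s}$.

\paragraph{A weight at which $A$ works.}
Let $p_j$ be the acceptance probability of $A$ when the seed is uniform among the strings of Hamming weight $j$. Let $p_*$ be its acceptance probability on random labels, and let $\beta(j)=2^{-m}\binom mj$. Then $\sum_{j=0}^m\beta(j)|p_j-p_*|>m^{-a}$. So some $j$ satisfies
\[
\beta(j)\ge\eta\qquad\text{and}\qquad|p_j-p_*|\ge\eta .
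\]
Whenever $m/2+u$ is an integer in $[0,m]$, we have
\begin{equation}\label{eq:bin}
\frac{e^{-4u^2/m}}{m+1}\le\beta(m/2+u)\le e^{-2u^2/m}.
\end{equation}
The upper bound is Hoeffding's inequality. The lower bound follows from the method of types, since relative entropy is at most the $\chi^2$ divergence. Write $j=m/2+t$. Then $e^{-2t^2/m}\ge\eta$, and in particular $|t|=O(\sqrt{m\log m})$.

\paragraph{Finding this weight inside a longer seed.}
Let $x\in\{0,1\}^{2m}$ have weight $m+v$, and call $x$ \emph{balanced} if $|v|\le3\sqrt m$. By Chebyshev's inequality, a uniform $x$ is balanced with probability at least $17/18$. Fix a balanced $x$, and let $S$ be a uniform $m$-element subset of $[2m]$. For large $m$ we have $m+v-j\in[0,m]$, and
\[
\Pr_S[x|_S\text{ has weight }j]
=\frac{\binom mj\binom m{m+v-j}}{\binom{2m}{m+v}}
\ge\beta(j)\,\beta(m/2+v-t)
\ge\frac{e^{-72}\eta^5}{m+1}\ge\eta^6 .
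\]
Here we used~\eqref{eq:bin} and $(v-t)^2\le18m+2t^2$.

\paragraph{The distinguisher.}
It first estimates $p_*$ by running $A$ on $\eta^{-3}$ randomly labeled instances that it generates itself. It then performs $\eta^{-7}$ rounds. In each round it draws a uniform $m$-element set $S\subseteq[2m]$ and repeats the following steps $\eta^{-3}$ times.
\begin{enumerate}
\item Take the next $m^3$ unused labeled hyperedges of the challenge, and keep the first $m^2$ that lie inside $S$. If there are too few, stop and reject.
\item Rename their vertices by a fresh uniform bijection from $S$ to $[m]$, and run $A$ on the result.
\end{enumerate}
It accepts if, in some round, the fraction of accepting runs differs from the estimate of $p_*$ by more than $\eta/2$. It uses $\eta^{-10}m^3=m^s$ hyperedges, runs in polynomial time, and does not need to know $j$.

\paragraph{Analysis.}
For large $m$, a hyperedge lies inside $S$ with probability at least $3^{-k}$. So the probability of ever stopping in step~1 is $o(1)$. Conditioned on which hyperedges lie inside $S$, the retained ones are independent and uniform over the hyperedges on $S$.

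If the labels are random, every run of $A$ accepts with probability $p_*$. Suppose instead that they come from a seed $x$. The renamed hypergraph is uniform whatever the bijection is, and the renamed seed is uniform among the strings with the weight of $x|_S$. So, given $x$ and $S$, the runs in a round accept independently with probability $p_{j'}$, where $j'$ is that weight. In both cases, Hoeffding's inequality and a union bound show that all estimates are within $\eta/5$ of their means with probability $1-o(1)$.

With random labels, all differences are then at most $2\eta/5$, and the distinguisher rejects. With a balanced seed, some round has $j'=j$ except with probability $(1-\eta^6)^{\eta^{-7}}=o(1)$. In that round the difference is at least $3\eta/5$, and the distinguisher accepts. Its advantage is thus at least $17/18-o(1)$ for infinitely many seed lengths, which contradicts Assumption~\ref{ass}.
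\end{proof}

\end{document}
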